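# Memory–Sample Lower Bounds for Distributionally Robust TD Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust temporal-difference (TD) learning with linear function approximation attains an $\tilde O(1/\epsilon^2)$ sample complexity from one trajectory by maintaining a second linear model, with $n_\lambda$ features, for the dual variables. We determine how much of this extra memory is necessary.

Fix the discount factor and a sufficiently small total-variation or Wasserstein radius. Consider problems with two value features, a bounded dual parameter, no primal or dual approximation error, and a chain that mixes in two steps. With $\epsilon^{-a}$ samples, for any fixed $a>2$, and $n_\lambda$ above a constant, the optimal worst-case memory is $\tilde\Theta(\min\{n_\lambda,\epsilon^{-2}\})$ bits. The non-robust counterpart needs only $O(\log(1/\epsilon))$ bits.

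Using less memory is very expensive. If $n_\lambda\ge\epsilon^{-2}$ and $0<\zeta\le3/2$, every single-trajectory learner with $\epsilon^{-2+\zeta}$ bits needs $\exp(\Omega(\epsilon^{-\zeta/3}))$ samples. This remains true if the learner gets a free buffer holding almost as many recent transitions. The matching memory upper bound sketches the dual features. In both bounds, a clock and a random seed are free.

## 1 Introduction

Distributionally robust reinforcement learning evaluates a policy under the worst transition kernel near a nominal one, using only nominal data. The worst-case backup is nonlinear in the transition law, so a single transition does not estimate it without bias. Model-free methods therefore usually pass to a dual problem, which has one variable for each state–action pair. We study the memory that this step costs.

In tabular problems the cost is small. Liang et al. (2023) keep a table of dual variables beside the Q-table. Jiao & Li (2026) learn under total-variation (TV) uncertainty from one trajectory in $O(|\mathcal S||\mathcal A|)$ space, the order needed without robustness.

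With function approximation, some uncertainty sets need no dual variables (Wang & Zou, 2021; Zhou et al., 2023). For TV sets, Panaganti et al. (2022) fit them with a second function class. Our starting point is the robust TD algorithm of Mandal, Murthy & Srikant (2025), which covers TV and Wasserstein sets. To avoid a dual table, it uses a linear model $\psi(s,a)^\top\nu$ with $\nu\in\mathbb R^{n_\lambda}$. Its $\tilde O(1/\epsilon^2)$ sample bound depends on the norm of $\nu$ but not on $n_\lambda$, and $\nu$ is discarded at the end. One might therefore hope to remove $\nu$ altogether, perhaps by solving the dual problem on minibatches or by taking more samples.

Memory lower bounds are known for parity learning (Raz, 2016), for testing a planted distribution against the uniform one (Garg et al., 2020), and for finding a minimizer of a convex function (Marsden et al., 2022). Andoni et al. (2020) prove $\tilde\Omega(\epsilon^{-2})$ space bounds for sketches that must evaluate a hinge loss at a query point chosen after an arbitrary stream. In our setting the data are stationary, the nuisance parameter solves an easy concave program, and the unknown part of the answer is a single number. We know of no earlier bound that separates the memory of robust and non-robust TD learning with function approximation.

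**Contributions.** The lower bounds assume TV radius $\delta\le1/12$, or Wasserstein-$\ell$ radius with $\delta^\ell\le1/12$.

1. **A memory–sample lower bound.** With $n_\lambda=m+1$, a learner with at most $m/13$ bits needs $\exp(\Omega(\min\{m,(m\epsilon^2)^{-1/3}\}))$ transitions, for large $m$ and fixed discount and radius (Theorem 1). Both approximation errors of Mandal et al. vanish on the hard problems.
2. **Recent data do not help.** The same bound holds with free access to the last $o(m/\log m)$ transitions. It therefore covers minibatches, multi-step returns and first-in-first-out replay of that length.
3. **A matching memory upper bound.** A sketched algorithm keeps the $\tilde O(1/\epsilon^2)$ sample complexity with $\tilde O(\min\{n_\lambda,\epsilon^{-2}\})$ bits of dual memory, when the other parameters are fixed (Theorem 2). For $n_\lambda$ between a constant and order $\epsilon^{-1/4}$, the bounds agree up to a constant factor, at $\Theta(n_\lambda\log(1/\epsilon))$ bits (Corollary 1).

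## 2 Model and Preliminaries

**Model.** We use the setting of Mandal et al. (2025). The spaces $\mathcal S$ and $\mathcal A$ are finite, the reward $R$ takes values in $[-1,1]$, and $H:=1/(1-\gamma)$ for a discount $\gamma\in(0,1)$. We write $z=(s,a)$ for a state–action pair. A policy $\pi$ and a nominal kernel $P_0$ generate one trajectory $Z_k=(S_k,A_k)$.

**Robust value functions.** Let $\mathcal P_z$ be the ball of radius $\delta\in(0,1]$ around $P_0(\cdot\mid z)$, and put
$$\sigma_z(V):=\min_{p\in\mathcal P_z}p^\top V,\qquad V_Q(s):=\sum_a\pi(a\mid s)Q(s,a),\qquad(\mathcal TQ)(z):=R(z)+\gamma\sigma_z(V_Q).$$
The operator $\mathcal T$ is a $\gamma$-contraction in $\ell_\infty$, and its fixed point is the robust value $Q^{\mathrm{rob},\pi}$ (Iyengar, 2005).

**Function approximation.** The value features $\phi(z)\in\mathbb R^{n_\theta}$ and dual features $\psi(z)\in\mathbb R^{n_\lambda}$ have Euclidean norm at most one. They form the rows of $\Phi$ and $\Psi$.

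**Assumption 1.** *The chain $(Z_k)$ is irreducible and aperiodic, with stationary law $d^\pi$. From any starting pair, its law after $\tau$ steps is within $C_{\rm mix}\rho^\tau$ of $d^\pi$ in total variation, where $\rho<1$. Moreover, $\Sigma:=\mathbb E_{d^\pi}[\phi\phi^\top]\succeq\mu I$ with $\mu>0$.*

Let $\Pi$ be the $d^\pi$-orthogonal projection onto the range of $\Phi$. Let $\mathrm{Clip}$ truncate entries to $[-H,H]$, and let $\mathcal Q:=\{\mathrm{Clip}(\Phi\theta):\theta\in\mathbb R^{n_\theta}\}$. The primal approximation error is
$$\epsilon_{\rm approx}:=\sup_{Q\in\mathcal Q}\|\mathrm{Clip}(\Pi\mathcal TQ)-\mathcal TQ\|_\infty .$$

**Learners with bounded memory.** For $n,L\ge1$, an *$(n,M,L)$-learner* keeps a register $W_k\in\{0,1\}^M$, initially zero. At each time $k=1,\dots,n$, it computes $W_k$ from $W_{k-1}$ and the window $(Z_{k-L},\dots,Z_k)$, with negative indices omitted. It then computes an estimate $\hat Q$ from $W_n$.

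These maps are arbitrary. They may depend on $k$, on a random seed that can be reread for free, and on all problem data other than $P_0$. The window is not charged to $M$, and $L=1$ means that the learner sees the current transition. The learner is *$\epsilon$-accurate* on a class of problems if $\mathbb E\|\hat Q-Q^{\mathrm{rob},\pi}\|_\infty\le\epsilon$ on each of them.

### 2.1 Memory Lower Bounds for Robust TD Learning: Challenges

We want hard problems with no approximation error. The robust backup and its optimal dual variable must then both be exactly linear, at every pair and for every $Q\in\mathcal Q$. We achieve this with a second-difference identity.

In addition, both hypotheses in our construction depend on the hidden dual parameter. A learner could store part of a transition now and interpret it later, after learning more about that parameter. We therefore need a two-way communication bound, with exponentially small advantage.

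## 3 The Memory Cost of Robust TD Learning

### 3.1 Uncertainty Sets

**Total variation.** Put $\bar\delta:=\delta$ and
$$\hat F(\lambda;V,s'):=\delta\min_sV(s)+\min\{V(s'),\lambda\}-\delta\lambda .$$

**Wasserstein-$\ell$.** Let $\ell\ge1$ and let $d\le1$ be a metric on $\mathcal S$. Put $\bar\delta:=\delta^\ell$ and, for $\lambda\ge0$,
$$\hat F(\lambda;V,s'):=\min_s\{V(s)+\lambda d(s',s)^\ell\}-\bar\delta\lambda .$$
For $\lambda<0$ we set $\hat F(\lambda):=\hat F(0)+\lambda$. This convention does not affect the lower bound, whose multipliers are nonnegative.

Let $F_z(\lambda;V)$ be the mean of $\hat F(\lambda;V,S')$ under $S'\sim P_0(\cdot\mid z)$. Strong duality gives $\sigma_z(V)=\max_\lambda F_z(\lambda;V)$ (Iyengar, 2005; Gao & Kleywegt, 2023; see Mandal et al., 2025, Appendix B).

In both cases $\hat F$ is concave and 1-Lipschitz in $\lambda$. If $\|V\|_\infty\le H$, a maximizer lies in $I:=[-H,H]$ for TV and in $I:=[0,2H/\bar\delta]$ for Wasserstein, and $|\hat F|\le3H$ on $I$. For a radius $B_\nu>0$, the dual approximation error is
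$$\epsilon^{\rm dual}_{\rm approx}:=\sup_{Q\in\mathcal Q}\ \min_{\|\nu\|_2\le B_\nu}\ \max_z\big[\sigma_z(V_Q)-F_z(\psi(z)^\top\nu;V_Q)\big].$$

### 3.2 Algorithm and Main Results

#### 3.2.1 A Sketched Algorithm

Algorithm 1 keeps the frozen targets and dual ascent of Mandal et al. It compresses $\psi$ with a random sign matrix, as in Alon et al. (1999).

A *sample* $(Z,S')$ is the next unused transition among $(Z_{i\tau},S_{i\tau+1})$, $i\ge1$. The map $\mathrm{Round}_h$ rounds each coordinate randomly and without bias to a neighbouring multiple of $h$. We write $[\cdot]_I$ for projection onto $I$, and $\hat F'$ for a supergradient in $\lambda$.

**Algorithm 1: Sketched robust TD learning.** The inputs are integers $T,K,\tau$. Set $r=\min\{n_\lambda,K\}$, $\beta=B_\nu/\sqrt K$, $\alpha=\ln K/(\mu K)$ and $\hat\theta_0=0$. Write $\hat Q_t=\mathrm{Clip}(\Phi\hat\theta_t)$. For $t=0,\dots,T-1$:

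1. Let $V=V_{\hat Q_t}$. If $r=n_\lambda$, let $G$ be the identity. Otherwise read from the seed a fresh $r\times n_\lambda$ matrix $G$ with independent uniform entries $\pm r^{-1/2}$. Also read a uniform $K'\in\{0,\dots,K-1\}$.
2. Start from $\nu=0\in\mathbb R^r$. On the first $K'$ of the next $K$ samples, update
$$\nu\leftarrow\mathrm{Round}_{\beta/\sqrt r}\big(\nu+\beta\,\hat F'(\nu^\top G\psi(Z);V,S')\,G\psi(Z)\big).$$
If $\|\nu\|_2$ would exceed $2K^2\beta$, set $\nu=0$ and stop updating. Let $\hat\lambda(z)=[\nu^\top G\psi(z)]_I$.
3. Start from $\theta=0$. On each of the next $K$ samples, update
$$\theta\leftarrow\mathrm{Round}_{\alpha/\sqrt{n_\theta}}\Big(\theta+\alpha\big(R(Z)+\gamma\hat F(\hat\lambda(Z);V,S')-\phi(Z)^\top\theta\big)\phi(Z)\Big).$$
Set $\hat\theta_{t+1}=\theta$.

The output is $\hat Q_T$.

#### 3.2.2 Main Results

Fix $\gamma$, $\delta$ and the type of uncertainty set. Let $\mathcal E(n_\lambda)$ be the class of problems with at most $n_\lambda$ dual features such that:

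- $n_\theta=2$, $\mu=1/2$ and $B_\nu=5H$;
- $\epsilon_{\rm approx}=\epsilon^{\rm dual}_{\rm approx}=0$;
- the chain $(Z_k)$ starts from $d^\pi$, has positive transition probabilities, and has law exactly $d^\pi$ two steps after any pair.

In the Wasserstein case the metric is part of the problem. Write $\bar\epsilon:=(1-\gamma)\epsilon/(\gamma\bar\delta)$.

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\bar\delta\le1/12$ and $m\ge1$. Suppose that an $(n,M,L)$-learner is $\epsilon$-accurate on $\mathcal E(m+1)$, for either type of uncertainty set.*

*(a) If $M+L\log_2m\le m/12$, then*
$$\ln(9n)>\min\Big\{\frac m{64},\ \Big(\frac{c}{m\bar\epsilon^{\,2}}\Big)^{1/3}\Big\}.$$

*(b) If $\bar\epsilon\le c/m^4$, then*
$$M+\log_2(2n+2)\ \ge\ \Big(\frac m8-2L\Big)\log_2\frac1{\bar\epsilon}.$$

**Remark 1.** The Wasserstein problems in the proof have one action. For these sets, Theorem 1 therefore also applies to estimating the optimal robust Q-function. The proof gives $c=10^{-14}$, which we have not optimized.

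**Theorem 2 (Upper bound).** *Let Assumption 1 hold with known $\mu,C_{\rm mix},\rho$, and let $\epsilon\in(0,1]$. Take $T=\lceil H\ln(3H/\epsilon)\rceil$, and take the least integers $K\ge3$ and $\tau\ge2$ with*
$$\frac K{\ln K}\ge\Big(\frac{30H(B_\nu+H)}{\mu\epsilon}\Big)^2,\qquad12HTK\,C_{\rm mix}\rho^{\tau-1}\le\epsilon .$$
*For either type of uncertainty set, Algorithm 1 is an $(n,M,1)$-learner with*
$$n=2TK\tau+1,\qquad M=O\big((n_\theta+\min\{n_\lambda,K\})\log K\big),$$
*and*
$$\mathbb E\|\hat Q_T-Q^{\mathrm{rob},\pi}\|_\infty\le\epsilon+\frac{\epsilon_{\rm approx}}{1-\gamma}+\frac{\epsilon^{\rm dual}_{\rm approx}}{\mu(1-\gamma)} .$$

**Remark 2.** Without robustness, omit step 2 and replace $\hat F$ by $V(S')$. The same proof gives $M=O(n_\theta\log K)$, which is $O(\log(1/\epsilon))$ when the other parameters are fixed.

In the corollaries, $\gamma$ and $\bar\delta\le1/12$ are fixed and $\epsilon$ is sufficiently small. The notation $\tilde\Theta$ hides powers of $\log(1/\epsilon)$.

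**Corollary 1 (Optimal memory).** *Fix $a>2$. Let $M^*$ be the least $M$ for which some $(n,M,1)$-learner with $n\le\epsilon^{-a}$ is $\epsilon$-accurate on $\mathcal E(n_\lambda)$. There are constants $n_0,c'>0$ such that*
$$M^*=\tilde\Theta(\min\{n_\lambda,\epsilon^{-2}\})\quad\text{for }n_\lambda\ge n_0,$$
$$M^*=\Theta\big(n_\lambda\log(1/\epsilon)\big)\quad\text{for }n_0\le n_\lambda\le c'\epsilon^{-1/4}.$$

**Corollary 2 (Sample complexity with less memory).** *Fix $0<\zeta\le3/2$ and let $n_\lambda\ge\epsilon^{-2}$. Every $\epsilon$-accurate learner on $\mathcal E(n_\lambda)$ with $M+L\log_2(1/\epsilon)\le\epsilon^{-2+\zeta}$ has $n\ge\exp(\Omega(\epsilon^{-\zeta/3}))$.*

Thus, with many dual features, a method that attains the $\tilde O(1/\epsilon^2)$ rate must keep nearly one bit per transition or a window nearly as long as the trajectory, up to logarithmic factors.

## 4 Key Ideas and Proof Outline

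A state is a pair $(x,y)$. The vector $x$ is redrawn uniformly at every step and supplies the dual features. The law of the next $y$ depends on a hidden bit $b$ and on an integer $j$, which is an affine function of $v^\top x$ for a hidden vector $v$. The optimal dual variable is affine in $j$, so it is linear in the dual features. The robust value depends only on $b$.

**An oscillation with a constant effect.** At the optimal dual variable, the backup integrates the successor law against a ramp $(l-j)_+$. For a finitely supported sequence $(h_l)$, summation by parts gives
$$\sum_l(h_{l+1}-2h_l+h_{l-1})(l-j)_+=h_j.\tag{1}$$
Apply this to $h_l=g(l)\cos(\omega(l-j))$, where $g$ is a trapezoid equal to one on the likely values of $j$, and add the second difference to the successor law. Each successor probability changes by a sinusoid in $j$. Yet the robust backup changes by the same amount at every likely $j$.

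**Small memory cannot follow the oscillation.** To detect the change, a learner must correlate its output with $e^{-\mathrm i\omega j}$. A hybrid argument, in the style of Kapralov et al. (2015), turns the learner into a two-message protocol between a party holding $v$ and a party holding one $x$. The window is cheap to simulate because all other $x$'s are independent of $v$. Only the short labels $y$ must be sent.

On the hypercube, a protocol with at most $m/4$ nats has correlation $e^{-\Omega(m\omega^2)}$ with this sinusoid. Fourier decay of this kind on large rectangles is due to Rao & Yehudayoff (2018, Theorem 3), following Chakrabarti & Regev (2012). We derive the form we need from Beckner's inequality.

**Choosing the frequency.** To defeat $n$ samples we take $m\omega^2$ of order $\ln n$. The two robust values then differ by order $m^{-1/2}(\ln n)^{-3/2}$, which gives part (a). Part (b) replaces the hypercube by a finer grid.

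## 5 Discussion

The dual vector of Mandal et al. has essentially the smallest possible size until $n_\lambda$ reaches about $\epsilon^{-2}$. Beyond that point it can be sketched. Three questions remain open.

1. The bounds match in $n_\lambda$ and $\epsilon$. We have not determined the optimal dependence on $\gamma,\delta,\mu,B_\nu$, or whether the exponent $\zeta/3$ in Corollary 2 is sharp.
2. Our state spaces are exponentially large. The window holds many complete states, but the register is too small to keep one indefinitely. We do not know whether a superpolynomial bound holds when $M\gg\log|\mathcal S|$.
3. The TV construction evaluates a randomized policy. It does not settle robust Q-learning with TV sets.

## A Contents

Appendix B constructs the hard problems. Appendix C proves Theorem 1. Appendix D proves Theorem 2 and the corollaries.

## B The Hard Problems for TV and Wasserstein-$\ell$ Uncertainty Sets

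Assume $\bar\delta\le1/12$. Fix an integer $N$, a real $w>0$ and a frequency $\omega\in(0,\pi]$. With $\chi:=\sin^2(\omega/2)$, assume
$$2w+1\le N/2,\qquad\chi w^2\ge4.\tag{2}$$
Put $u_l:=\frac14+\frac l{4N}$ and $\mathcal U:=\{u_0,\dots,u_N,\frac34\}$. Call an index $j$ *central* if $|j-N/2|\le w$.

### B.1 Successor Weights

**Lemma 1.** *There are positive weights $\eta^b_j$ on $\mathcal U$, for $b\in\{0,1\}$ and $0\le j\le N$, and constants with*
$$C_1-C_0=\frac{\bar\delta}{2688\,N\chi w},$$
*such that the following hold.*

1. *Each $\eta_j^b$ has total mass at most $2\bar\delta$.*
2. *The function $t\mapsto\bar\delta t+\sum_u\eta_j^b(u)(u-t)_+$ is minimized over $\mathbb R$ at $t=u_j$, where it equals $C_b$.*
3. *For central $j$, $\eta_j^1(u)-\eta_j^0(u)=\operatorname{Re}(a_ue^{-\mathrm i\omega j})$. The complex numbers $a_u$ do not depend on $j$, and $\sum_u|a_u|\le\bar\delta/32$.*

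*Proof.* **Step 1: the oscillation.** For $l\in\mathbb Z$, let
$$g(l)=\min\{1,(2-|l-N/2|/w)_+\},\qquad h_l=g(l)e^{\mathrm i\omega l},\qquad c_l=h_{l+1}-2h_l+h_{l-1}.$$
By (2), $c_l$ vanishes outside $\{0,\dots,N\}$. Also $\sum_lc_l=0$, and
$$c_le^{-\mathrm i\omega l}=-4\chi g(l)+\cos\omega\,[g(l+1)-2g(l)+g(l-1)]+\mathrm i\sin\omega\,[g(l+1)-g(l-1)].$$

We have $\sum_lg(l)\le3w+1\le4w$. Since $wg$ is a signed sum of four ramps, the absolute second differences of $g$ sum to at most $4/w$. Finally, $\sum_l|g(l+1)-g(l-1)|\le4$ and $|\sin\omega|\le2\sqrt\chi$. Using (2),
$$\sum_l|c_l|\le16\chi w+4/w+8\sqrt\chi\le21\chi w .$$

Put $\kappa=\bar\delta/(672\chi w)$, so that $\kappa\sum_l|c_l|\le\bar\delta/32$. For $0\le l\le N$, define
$$e_j^b(l)=\frac{\bar\delta}{32(N+1)}+\kappa|c_l|+b\kappa\operatorname{Re}(c_le^{-\mathrm i\omega j}).$$
These numbers are positive, and their sum over $l$ is at most $\bar\delta/16$.

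**Step 2: fixing the minimum.** Put $C_b=\frac58\bar\delta+\frac{b\kappa}{4N}$. Condition (2) gives $N\chi w\ge16$, so $\kappa/(4N)\le\bar\delta/64$. Define $o_j^b$ by
$$\bar\delta u_j+\sum_le_j^b(l)(u_l-u_j)_++o_j^b\big(\tfrac34-u_j\big)=C_b.\tag{3}$$
The sum in (3) lies in $[0,\bar\delta/64]$. Since $u_j\in[\frac14,\frac12]$, the ratio $(\frac58-u_j)/(\frac34-u_j)$ lies in $[\frac12,\frac34]$. Hence $o_j^b\in[\frac7{16}\bar\delta,\frac{13}{16}\bar\delta]$. Set
$$\eta_j^b(u_l)=e_j^b(l)+\bar\delta\,\mathbf 1\{l=j\},\qquad\eta_j^b(\tfrac34)=o_j^b .$$
Property 1 follows.

The mass strictly above $u_j$ is at most $\frac78\bar\delta$, and the mass at or above $u_j$ exceeds $\bar\delta$. The convex function in property 2 therefore has negative left derivative and positive right derivative at $u_j$. Its value there is $C_b$ by (3).

**Step 3: comparing the hypotheses.** By (1),
$$\sum_l\big(e_j^1(l)-e_j^0(l)\big)(u_l-u_j)_+=\frac{\kappa\,g(j)}{4N}.$$
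For central $j$ this equals $C_1-C_0$, so (3) gives $o_j^1=o_j^0$. Property 3 holds with $a_{u_l}=\kappa c_l$ and $a_{3/4}=0$. ∎

### B.2 The Robust MDPs

Let $\mathcal X$ be a finite set. Suppose that $j:\mathcal X^2\to\{0,\dots,N\}$ satisfies
$$u_{j(v,x)}=\tfrac38+\xi'(v)^\top\xi(x),\qquad\|\xi(x)\|_2\le1,\quad\|\xi'(v)\|_2\le\tfrac18,\tag{4}$$
for some maps $\xi,\xi':\mathcal X\to\mathbb R^m$.

Put $f(u)=1$ for TV and $f(u)=4u$ for Wasserstein. On $\mathcal Y:=\mathcal U\cup(-\mathcal U)$, define the symmetric law
$$p_j^b(\pm u)=f(u)\eta_j^b(u)+\mathbf 1\{u=u_0\}\Big(\tfrac12-\sum_{u'}f(u')\eta_j^b(u')\Big).$$
The bracket is nonnegative because $f\le3$ and $6\bar\delta\le\frac12$. By Lemma 1, there are numbers $a'_y$ such that, for central $j$,
$$p_j^1(y)-p_j^0(y)=\operatorname{Re}(a_y'e^{-\mathrm i\omega j}),\qquad\sum_y|a'_y|\le12\sum_u|a_u|\le1.\tag{5}$$

For $v\in\mathcal X$ and $b\in\{0,1\}$, problem $(v,b)$ has state space $\mathcal S=\mathcal X\times\mathcal Y$ and kernel
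$$P_0\big((x',y')\mid(x,y),a\big)=\frac{p^b_{j(v,x)}(y')}{|\mathcal X|}.$$
The remaining data depend on the type of uncertainty set.

- **TV.** Take $\mathcal A=\{\pm1\}$, $\pi(a\mid x,y)=(1+ay)/2$ and $R=a$.
- **Wasserstein.** Take one action and $R=\operatorname{sign}y$. For distinct states, put
$$d\big((x,y),(x',y')\big)^\ell=\max\Big\{\frac1{4|y|},\frac1{4|y'|}\Big\}.$$
Then $d$ is an ultrametric bounded by one.

In both cases $\phi=(\mathbf 1\{R=1\},\mathbf 1\{R=-1\})$ and $\psi=(1,\xi(x))/\sqrt2$. Only $P_0$ depends on $(v,b)$.

**Lemma 2.** *Problem $(v,b)$ belongs to $\mathcal E(m+1)$. Its robust value $Q^b$ does not depend on $v$, and $\|Q^1-Q^0\|_\infty\ge\gamma H(C_1-C_0)$.*

*Proof.* All transition probabilities of $(Z_k)$ are positive. The next $x$ is uniform from every pair, and the kernel depends only on $x$. So the law after two steps does not depend on the starting pair, and it equals $d^\pi$. By symmetry $R$ is uniform on $\{\pm1\}$ under $d^\pi$, which gives $\mu=1/2$.

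Every $Q\in\mathcal Q$ has the form $\vartheta_0+\vartheta_1R$ with $|\vartheta_0|+|\vartheta_1|\le H$. Fix a pair $z$ with first coordinate $x$, and write $j=j(v,x)$.

*TV.* Here $V_Q=\vartheta_0+\vartheta_1y$, with minimum $\vartheta_0-\frac34|\vartheta_1|$. For $\lambda=\vartheta_0+|\vartheta_1|t$, the symmetry of $p_j^b$ gives
$$F_z(\lambda;V_Q)=\vartheta_0-|\vartheta_1|\Big[\tfrac34\bar\delta+\bar\delta t+\sum_{y\in\mathcal Y}p_j^b(y)(y-t)_+\Big].$$

*Wasserstein.* Here $V_Q=\vartheta_0+\vartheta_1\operatorname{sign}y$. The nearest state of opposite sign to $s'=(x',y')$ has $d^\ell=1/(4|y'|)$. The minimum inside $\hat F$ therefore equals $V_Q(s')$ if $s'$ has the lower of the two values. Otherwise it equals $V_Q(s')-(2|\vartheta_1|-\lambda/(4|y'|))_+$. For $\lambda=8|\vartheta_1|t$ with $t\ge0$, this gives
$$F_z(\lambda;V_Q)=\vartheta_0-8|\vartheta_1|\Big[\bar\delta t+\sum_{u\in\mathcal U}\frac{p_j^b(u)}{4u}(u-t)_+\Big].$$

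In both displays, the sum is at least $\sum_u\eta_j^b(u)(u-t)_+$, with equality for $t\ge\frac14$. By Lemma 1, $t=u_j$ is optimal. If $\vartheta_1=0$, the same choice gives $F_z=\vartheta_0=\sigma_z(V_Q)$, so it is optimal then too. Thus
$$\sigma_z(V_Q)=\vartheta_0-|\vartheta_1|\Gamma_b,$$
where $\Gamma_b=C_b+\frac34\bar\delta$ for TV and $\Gamma_b=8C_b$ for Wasserstein.

By (4), the optimal multiplier equals $\psi(z)^\top\nu$ at every $z$, where
$$\nu=\sqrt2\,\big(\vartheta_0+\tfrac38|\vartheta_1|,\ |\vartheta_1|\xi'(v)\big)\ \text{ for TV},\qquad\nu=\sqrt2\,|\vartheta_1|\big(3,\ 8\xi'(v)\big)\ \text{ for Wasserstein}.$$
Both vectors have norm at most $\sqrt{20}\,H\le5H$, so $\epsilon_{\rm approx}^{\rm dual}=0$.

The function $\mathcal TQ=R+\gamma(\vartheta_0-|\vartheta_1|\Gamma_b)$ lies in the range of $\Phi$ and is bounded by $1+\gamma H=H$. Hence $\epsilon_{\rm approx}=0$. The fixed point is $Q^b=R-\gamma H\Gamma_b$, which proves the last claim. ∎

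## C Proof of Theorem 1

Let $v$ and $x$ be independent and uniform on $\mathcal X$. A *rectangle* is a product subset of $\mathcal X^2$. Define
$$\mathrm{disc}(J):=\max_U\big|\mathbb E\big[\mathbf 1_U(v,x)\,e^{-\mathrm i\omega j(v,x)}\big]\big|,$$
where $U$ ranges over unions of at most $J$ disjoint rectangles.

### C.1 From a Learner to Rectangles

**Lemma 3.** *Assume (2), (4) and*
$$21504\,N\chi w\,\bar\epsilon\le1.\tag{6}$$
*Suppose that an $(n,M,L)$-learner is $\epsilon$-accurate on $\mathcal E(m+1)$. Then, with $J=4^M(2N+4)^{2L+1}$,*
$$(n+1)\big(\mathrm{disc}(J)+3\,\mathbb P(j(v,x)\text{ is not central})\big)\ge\tfrac12 .$$

*Proof.* By Lemmas 1 and 2 and (6), $\|Q^1-Q^0\|_\infty\ge8\epsilon$. Say that the learner *accepts* if $\hat Q$ is closer to $Q^1$ than to $Q^0$. By Markov's inequality, for every $v$, it accepts with probability at least $3/4$ when $b=1$ and at most $1/4$ when $b=0$.

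Draw $v,X_{-1},X_0,\dots,X_n$ independently and uniformly from $\mathcal X$. Given bits $b_0,\dots,b_n$, draw
$$Y_k\sim p^{b_k}_{j(v,X_{k-1})},\qquad S_k=(X_k,Y_k),\qquad A_k\sim\pi(\cdot\mid S_k).$$
Generate each $Y_k$ and each $A_k$ from its own independent uniform variable. If all the bits equal $b$, this is a stationary trajectory of problem $(v,b)$. It therefore suffices to bound the effect on the acceptance probability of changing one bit $b_h$.

Write $x=X_{h-1}$ and $y=Y_h$. Condition on the seed, on all $X_k$ with $k\ne h-1$, and on all the uniform variables except the one that generates $Y_h$. The pair $(v,x)$ is still uniform. Each $Y_k$ with $k\ne h$ is now a function of $v$, and each $A_k$ is a function of $Y_k$.

Only $Z_{h-1}$ and $Z_h$ involve $(x,y)$. They are read only by the updates at times $h-1,\dots,h+L$, and these updates read only $Z_{h-1-L},\dots,Z_{h+L}$. Indices outside the run are omitted. The computation thus splits into three parts.

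1. Let $D_1(v)$ list the register before these updates, together with the at most $2L+1$ labels $Y_k$, $k\neq h$, that they read.
2. The register after these updates is a function $D_2(D_1,x,y)$.
3. Acceptance is a function $D_3(v,D_2)\in\{0,1\}$.

None of these functions depends on $b_h$. For fixed $y$, the set $U_y$ of accepting pairs $(v,x)$ is the disjoint union, over $(d_1,d_2)$, of the rectangles
$$\{v:D_1(v)=d_1,\ D_3(v,d_2)=1\}\times\{x:D_2(d_1,x,y)=d_2\}.$$
There are at most $J$ of them, since $|\mathcal Y|=2N+4$.

Changing $b_h$ changes the conditional acceptance probability by
$$\sum_y\mathbb E\big[\mathbf 1_{U_y}(v,x)\,\big(p^1_{j(v,x)}(y)-p^0_{j(v,x)}(y)\big)\big].$$
Replace the difference of probabilities by the sinusoid in (5). The resulting sum has absolute value at most $\mathrm{disc}(J)$. The replacement error vanishes for central $j$, and its absolute values sum over $y$ to at most $3$ otherwise. Averaging over the conditioning and summing over the $n+1$ bits completes the proof. ∎

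### C.2 Proof of Part (a)

We use the following result of Beckner (1975), which is his two-point inequality together with its tensorization. Let $1<p\le2$ and $p'=p/(p-1)$. For $\varphi:\{\pm1\}^m\to\mathbb C$, with all norms and expectations under the uniform probability measure,
$$\Big\|\,x\mapsto\mathbb E_v\Big[\varphi(v)\prod_{i=1}^m\big(1+\mathrm i\sqrt{p-1}\,v_ix_i\big)\Big]\Big\|_{p'}\le\|\varphi\|_p.\tag{7}$$

**Lemma 4.** *Let $\mathcal X=\{\pm1\}^m$, $j(v,x)=(m-v^\top x)/2$ and $0<\chi\le1/2$. Then $\mathrm{disc}(J)\le\exp(-\chi(m/2-\ln J))$.*

*Proof.* Take $p=1/(1-\chi)$, so that $\sqrt{p-1}=\tan(\omega/2)$. Then
$$e^{-\mathrm i\omega j}=e^{-\mathrm i\omega m/2}(1-\chi)^{m/2}\prod_{i}\big(1+\mathrm i\sqrt{p-1}\,v_ix_i\big).$$
Hölder's inequality and (7) give, for any rectangle $E\times E'$,
$$\big|\mathbb E[\mathbf 1_{E\times E'}e^{-\mathrm i\omega j}]\big|\le(1-\chi)^{m/2}\|\mathbf 1_E\|_p\|\mathbf 1_{E'}\|_p\le e^{-\chi m/2}\,\mathbb P(E\times E')^{1-\chi}.$$
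By concavity, the sum of $\mathbb P(E\times E')^{1-\chi}$ over at most $J$ disjoint rectangles is at most $J^\chi$. ∎

Let $c=10^{-14}$ and $\Lambda=\ln(9n)$. Suppose that the conclusion of (a) fails. Then $m\ge64\Lambda$ and $m\Lambda^3\bar\epsilon^{\,2}\le c$. Use $\mathcal X$ and $j$ from Lemma 4, and choose the parameters so that
$$N=m,\qquad w=\sqrt{m\Lambda},\qquad\chi=4\Lambda/m\le1/16 .$$
The hypotheses of Lemma 3 hold:

- Condition (2) holds because $w\le m/8$ and $\chi w^2=4\Lambda^2$.
- Condition (4) holds with $\xi(x)=x/\sqrt m$ and $\xi'(v)=-v/(8\sqrt m)$.
- Condition (6) holds because $N\chi w\bar\epsilon=4\sqrt m\,\Lambda^{3/2}\bar\epsilon\le4\sqrt c$.

Since $m\ge64$, we have $\ln(2m+4)\le\log_2m$. Hence
$$\ln J\le3(M+L\log_2m)\le m/4,$$
and Lemma 4 gives $\mathrm{disc}(J)\le e^{-\Lambda}$. The index $j$ is binomial with parameters $m$ and $1/2$. By Hoeffding's inequality, it is noncentral with probability at most $2e^{-2\Lambda}$. But
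$$(n+1)\big(e^{-\Lambda}+6e^{-2\Lambda}\big)\le\frac{5(n+1)}{27n}<\frac12,$$
which contradicts Lemma 3. ∎

### C.3 Proof of Part (b)

Let $q=\lceil\bar\epsilon^{\,-1/4}\rceil$ and $\mathcal X=\{0,\dots,q-1\}^m$. Take
$$w=mq^2,\qquad N=6w,\qquad j(v,x)=3w+v^\top x,\qquad\omega=2\pi/q .$$
Every $j(v,x)$ is central, and $4/q^2\le\chi\le\pi^2/q^2$. So (2) holds. Condition (4) holds with $\xi(x)=x/(q\sqrt m)$ and $\xi'(v)=v/(24q\sqrt m)$. Since $q^2\le4\bar\epsilon^{\,-1/2}$ and $m^4\bar\epsilon\le c$,
$$N\chi w\,\bar\epsilon\le60m^2q^2\bar\epsilon\le240\sqrt c,\qquad(2N+4)\bar\epsilon\le16mq^2\bar\epsilon\le64\sqrt c\le1.$$
The first of these bounds gives (6).

Here $e^{-\mathrm i\omega j}$ is a constant phase times $e^{-2\pi\mathrm i\,v^\top x/q}$. We use the standard Lindsey-lemma argument. Parseval's identity on $\mathbb Z_q^m$ and the Cauchy–Schwarz inequality give
$$\big|\mathbb E[\mathbf 1_{E\times E'}e^{-\mathrm i\omega j}]\big|\le q^{-m/2}\,\mathbb P(E\times E')^{1/2}.$$
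Hence $\mathrm{disc}(J)\le q^{-m/2}\sqrt J$, and Lemma 3 yields $(2n+2)\sqrt J\ge q^{m/2}$. Taking logarithms,
$$\log_2(2n+2)+M+\big(L+\tfrac12\big)\log_2\frac1{\bar\epsilon}\ \ge\ \frac m8\log_2\frac1{\bar\epsilon}.$$
Since $L+\frac12\le2L$, this proves (b). ∎

## D Remaining Proofs

### D.1 Proof of Theorem 2

**Independent samples.** Given the earlier samples, the pair in each new sample has law within $C_{\rm mix}\rho^{\tau-1}$ of $d^\pi$. The $2TK$ samples can therefore be coupled to independent stationary transitions, except on an event of probability at most $2TKC_{\rm mix}\rho^{\tau-1}$. The error never exceeds $2H$, so this costs at most $\epsilon/3$. From now on the samples are independent. Fix $t$ and condition on $\hat\theta_t$.

**Dual stage.** For a function $\lambda$ of $z$, put
$$\Delta(\lambda)=\sum_zd^\pi(z)\big[\sigma_z(V)-F_z(\lambda(z);V)\big]\ge0 .$$
Choose $\nu^*$ with $\|\nu^*\|_2\le B_\nu$ and $\Delta(\Psi\nu^*)\le\epsilon_{\rm approx}^{\rm dual}$. Put $\nu^\circ=G\nu^*$ and $\Delta_G(\nu)=\Delta(\Psi G^\top\nu)$. The function $\Delta_G$ is convex.

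For the sign matrix and fixed vectors $a,a'$, the product $(Ga)^\top Ga'$ has mean $a^\top a'$ and variance at most $2\|a\|_2^2\|a'\|_2^2/r$. Since $F_z$ is 1-Lipschitz, for either choice of $G$ we get
$$\mathbb E\|\nu^\circ\|_2^2\le B_\nu^2,\qquad\mathbb E\|G\psi(z)\|_2^2\le1,\qquad\mathbb E\Delta_G(\nu^\circ)\le\epsilon_{\rm approx}^{\rm dual}+B_\nu\sqrt{2/K}.$$

Let $\nu_0,\dots,\nu_K$ be the iterates of step 2 if it were run on all $K$ samples without stopping. Rounding adds at most $\beta^2/4$ to the second moment. By convexity,
$$\mathbb E\|\nu_{k+1}-\nu^\circ\|_2^2\le\mathbb E\|\nu_k-\nu^\circ\|_2^2-2\beta\,\mathbb E[\Delta_G(\nu_k)-\Delta_G(\nu^\circ)]+2\beta^2 .$$
Summing over $k$ gives $\mathbb E[\Delta_G(\nu_{K'})-\Delta_G(\nu^\circ)]\le\frac32B_\nu/\sqrt K$.

The path of the iterates has expected length at most $2K\beta$. By Markov's inequality, the norm test stops the stage with probability at most $1/K$. Projection onto $I$ cannot decrease $F_z$, and it makes $\sigma_z-F_z\le4H$. Therefore
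$$\mathbb E\Delta(\hat\lambda)\le\epsilon_{\rm approx}^{\rm dual}+3B_\nu/\sqrt K+4H/K.\tag{8}$$

**Regression stage.** Condition also on $\hat\lambda$. The target $Y=R(Z)+\gamma\hat F(\hat\lambda(Z);V,S')$ satisfies $|Y|\le3H$. Let $\theta^\circ=\Sigma^{-1}\mathbb E[\phi Y]$, and define $\theta_t^*$ by $\Phi\theta_t^*=\Pi\mathcal T\hat Q_t$. Then
$$\|\theta^\circ-\theta_t^*\|_2\le\Delta(\hat\lambda)/\mu,\qquad\|\theta^\circ\|_2^2\le9H^2/\mu,\qquad\mathbb E(Y-\phi^\top\theta^\circ)^2\le9H^2 .$$

Let $e_k=\theta_k-\theta^\circ$, where $\theta_k$ is the $k$th iterate of step 3. The choice of $K$ gives $\alpha\le1/2$, so
$$\begin{aligned}\mathbb E\|e_{k+1}\|_2^2&\le\mathbb E\|e_k\|_2^2-(2\alpha-2\alpha^2)\,\mathbb E[e_k^\top\Sigma e_k]+18\alpha^2H^2+\alpha^2/4\\&\le(1-\alpha\mu)\,\mathbb E\|e_k\|_2^2+19\alpha^2H^2 .\end{aligned}$$
Unrolling gives $\mathbb E\|e_K\|_2^2\le28H^2\ln K/(\mu^2K)$. Together with (8),
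$$\mathbb E\|\hat\theta_{t+1}-\theta_t^*\|_2\le\frac{\epsilon_{\rm approx}^{\rm dual}}\mu+\frac{10(B_\nu+H)}\mu\sqrt{\frac{\ln K}K}\le\frac{\epsilon_{\rm approx}^{\rm dual}}\mu+\frac\epsilon{3H}.$$

**Outer loop.** As in Chen et al. (2023) and Mandal et al. (2025, Lemma 1), the triangle inequality and the contraction of $\mathcal T$ give
$$\|\hat Q_{t+1}-Q^{\mathrm{rob},\pi}\|_\infty\le\gamma\|\hat Q_t-Q^{\mathrm{rob},\pi}\|_\infty+\epsilon_{\rm approx}+\|\hat\theta_{t+1}-\theta_t^*\|_2 .$$
Unroll this recursion, use $\gamma^TH\le\epsilon/3$, and add the coupling cost. This proves the error bound.

**Memory.** The register holds only $\nu$, $\theta$ and $\hat\theta_t$. Each coordinate of $\nu$ is $\beta/\sqrt r$ times an integer of magnitude at most $2K^2\sqrt r$. Each regression step increases $\|\theta\|_2$ by at most $4\alpha H$. So each coordinate of $\theta$ is $\alpha/\sqrt{n_\theta}$ times an integer of magnitude at most $4HK\sqrt{n_\theta}$. Since $r,H\le K$ and $n_\theta\le1/\mu\le K$, every coordinate takes $O(\log K)$ bits. ∎

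### D.2 Proofs of the Corollaries

*Corollary 1.* On $\mathcal E(n_\lambda)$, Assumption 1 holds with $C_{\rm mix}=2$ and $\rho=\mu=1/2$. Theorem 2 then has $K,n=\tilde O(\epsilon^{-2})$, which gives both upper bounds.

For the lower bounds, choose $c'$ so that $n_\lambda\le c'\epsilon^{-1/4}$ implies $\bar\epsilon\le c/n_\lambda^4$. In that range, Theorem 1(b) with $m=n_\lambda-1$ gives, for small $\epsilon$,
$$M\ge(m/8-a-3)\log_2(1/\bar\epsilon).$$
This is $\Omega(n_\lambda\log(1/\epsilon))$ once $n_\lambda\ge n_0:=16(a+3)+1$.

For larger $n_\lambda$, take
$$m=\min\big\{n_\lambda-1,\ \lfloor c\,\bar\epsilon^{\,-2}\ln^{-3}(9\epsilon^{-a})\rfloor\big\}.$$
For small $\epsilon$ and $n\le\epsilon^{-a}$, the conclusion of Theorem 1(a) is false. Hence $M>m/12-\log_2m$, which is the required bound. ∎

*Corollary 2.* Take $m=\lceil25\epsilon^{-2+\zeta}\rceil$. For small $\epsilon$, we have $m+1\le\epsilon^{-2}\le n_\lambda$ and
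$$M+L\log_2m\le2\epsilon^{-2+\zeta}\le m/12 .$$
Theorem 1(a) gives $\ln(9n)=\Omega(\min\{\epsilon^{-2+\zeta},\epsilon^{-\zeta/3}\})$. Since $\zeta\le3/2$, this minimum equals $\epsilon^{-\zeta/3}$. ∎
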